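# Tight Bounds under ETH for Probabilistic Neuro-Symbolic Verification of Digit Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic neuro-symbolic (NeSy) system can be verified by bounding the outputs of its neural network and propagating these bounds through a compiled circuit. Manginas et al. (2025) showed that exact propagation is $\mathrm{NP}^{\mathrm{PP}}$-complete for arbitrary formulas, and evaluated a fast relaxation on MNIST addition. We determine how accurate a scalable method can be on that benchmark.

The input is an interval for each class probability of $n$ decimal digits, and the threshold $T\in(0,1)$ is a fixed rational. Deciding whether the probability of a given sum stays above $T$ is coNP-complete, although the circuit has polynomial size. When the worst-case probability is at distance at least $2^{-L}$ from $T$, we decide the question in time $2^{O(L^2/\log L)}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor. Hence, under ETH, the finest margin that can be resolved in polynomial time is $2^{-\Theta(\sqrt{\log n\,\log\log n})}$. For a fixed number $d$ of simultaneous sums, the optimal exponent is $\Theta(L^{d+1}/\log^d L)$.

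## 1 Introduction

Probabilistic NeSy systems let a neural network (NN) assign probabilities to symbols, and then compute the probability that these symbols satisfy a logical query (Manhaeve et al., 2018). Such a system is robust on an input if the query probability stays above a threshold under all small perturbations.

Manginas et al. (2025) proposed to certify robustness by interval bound propagation (IBP) through the NN and the compiled query. They motivated this relaxation by proving that exact propagation is $\mathrm{NP}^{\mathrm{PP}}$-complete. On multi-digit MNIST addition, they found that the running time of an exact solver grows steeply with the number of digits.

Their theorem concerns arbitrary formulas, and does not apply to this benchmark. Addition is a single, highly structured query with a small circuit. It was therefore possible that a better algorithm would propagate bounds through it exactly in polynomial time, or at least to error $\delta$ in time polynomial in $1/\delta$. In this work, we settle both questions.

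We make three contributions. (a) We show that exact propagation through decimal addition is hard, for both the lower and the upper bound and at every fixed rational threshold in $(0,1)$. (b) Under ETH, we prove that resolving a margin $2^{-L}$ around such a threshold needs time $2^{\Omega(L^2/\log L)}$, even if a polynomial factor in the input size is free. This excludes a fully polynomial approximation scheme. (c) We give a deterministic algorithm that attains this exponent. Both bounds extend to any fixed number of simultaneous sums, and still match.

## 2 Background

### 2.1 Probabilistic NeSy Systems and Digit Addition

In MNIST addition, a NN maps each of $n$ images to a distribution $p_i$ over $\{0,\dots,9\}$. The reasoning layer treats the labels as independent and returns the probability that they add up to a target $s$.

We allow $d$ sums at once. Each image then has a label in $Y=\{0,\dots,9\}^d$, the target is $s\in\mathbb Z^d$, and the system computes

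$$W(p_1,\dots,p_n)=\Pr[X_1+\dots+X_n=s],\qquad X_i\sim p_i\text{ independent}.$$

The benchmark is the case $d=1$. Throughout, $d$ is a constant and logarithms are binary.

### 2.2 Knowledge Compilation and Bound Propagation

The function $W$ is a weighted model count. Convolving the $p_i$ one at a time gives a polynomial-size circuit for it, using only addition and multiplication.

A NN verifier supplies an interval $I_{i,y}\subseteq[0,1]$ for each probability $p_i(y)$. On this circuit, IBP evaluates $W$ at the lower endpoints and at the upper endpoints. The result is sound, but it ignores the fact that each $p_i$ sums to one.

### 2.3 Known Results

We use three standard facts.

* **ETH.** By the sparsification lemma, ETH implies that there is a $c>0$ such that no deterministic algorithm solves 3-SAT with $m$ clauses in time $O(2^{cm})$ (Impagliazzo et al., 2001).
* **Anti-concentration.** There is an absolute constant $C$ such that independent integer random variables satisfy $\max_s\Pr[\sum_i X_i=s]\le C\big(\sum_i(1-\max_y\Pr[X_i=y])\big)^{-1/2}$ (Rogozin, 1961).
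* **Poisson approximation.** The total variation distance between $\mathrm{Bernoulli}(a)$ and $\mathrm{Poisson}(a)$ is at most $a^2$ (Le Cam, 1960). The distance between $\mathrm{Poisson}(a)$ and $\mathrm{Poisson}(a')$ is at most $|a-a'|$.

## 3 Robustness Verification of Digit Addition

### 3.1 Problem Statement

An instance consists of a target $s$ and closed intervals $I_{i,y}$ with rational endpoints. We write $N$ for its length in bits. Let

$$P_i=\Big\{p\in\textstyle\prod_{y\in Y}I_{i,y}\ :\ \sum_y p(y)=1\Big\},$$

which we assume is nonempty. Let $W_{\min}$ and $W_{\max}$ be the extreme values of $W$ on $P_1\times\dots\times P_n$.

The robustness condition of Manginas et al., applied to these intervals, is $W_{\min}>T$ with $T=1/2$. The question $W_{\max}\ge T$ is their problem E-WMC for this query, with categorical variables.

**Definition 1 (Gap-Min, Gap-Max).** Fix $d\ge1$ and a rational $T\in(0,1)$. Given an instance and a margin $\delta=2^{-L}$ with integer $L\ge4$, *Gap-Min* is the problem of distinguishing $W_{\min}\ge T+\delta$ from $W_{\min}\le T-\delta$. *Gap-Max* is the same problem for $W_{\max}$.

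Each $P_i$ has $O(1)$ vertices, since a vertex has all coordinates but at most one at an endpoint. We call a choice of one vertex from each $P_i$ a *selection*. As $W$ is linear in each $p_i$, both extreme values are attained at selections. They can therefore be computed in time $\mathrm{poly}(N)\,2^{O(n)}$. Constants in asymptotic notation may depend on $d$ and $T$.

### 3.2 Solution Complexity

**Theorem 2 (Lower bound).** Fix $d\ge1$ and a rational $T\in(0,1)$.

1. Deciding $W_{\min}>T$ is coNP-complete, and deciding $W_{\max}\ge T$ is NP-complete. Under ETH, neither can be done in time $\mathrm{poly}(N)\,2^{o(n)}$.
2. Under ETH, neither Gap-Min nor Gap-Max can be solved in time $\mathrm{poly}(N)\,2^{o(L^{d+1}/\log^dL)}$.

*Proof.* For membership, guess a selection and evaluate the circuit.

For hardness, Appendices A and B give a polynomial-time reduction from 3-SAT to each gap problem (Proposition 6). A formula with $m$ clauses is mapped to an instance with

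$$n=O(m),\qquad L=\Theta\big((m\log^d m)^{1/(d+1)}\big). \tag{1}$$

In Gap-Min, satisfiable formulas give $W_{\min}\le T-\delta$ and unsatisfiable ones give $W_{\min}\ge T+\delta$. In Gap-Max, satisfiable formulas give $W_{\max}\ge T+\delta$ and unsatisfiable ones give $W_{\max}\le T-\delta$. Since (1) implies $L^{d+1}/\log^dL=O(m)$, both parts follow. ∎

The query is fixed, so the reduction must encode the formula entirely in the probabilities. For $d=1$, it first packs the formula into $K\approx\sqrt{m/\log m}$ linear equations over $\pm1$ variables, with coefficients of $O(\sqrt{m\log m})$ bits. Each variable becomes an image in which a little mass may move between two labels.

We then arrange that these moves have no first-order effect on $W$. Their second-order effect is a definite quadratic form in the residuals of the $K$ equations. Its least eigenvalue in absolute value is $2^{-O(K\log m)}$, which gives (1).

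The main obstacle is the sign of this form. A hard minimization needs a positive definite form, and a hard maximization needs a negative definite one. We obtain either sign by changing one auxiliary image and the pair of labels between which mass moves.

### 3.3 A Matching Algorithm

**Theorem 3 (Upper bound).** Fix $d\ge1$ and a rational $T_0\in(0,1)$. A deterministic algorithm computes $\max(W_{\min},T_0)$ and $\max(W_{\max},T_0)$ to additive error $\delta=2^{-L}$, for $L\ge 4$, in time

$$\mathrm{poly}(N)\,2^{O(L^{d+1}/\log^dL)}.$$

Gap-Min and Gap-Max can be solved within the same bound.

*Proof.* For a distribution $p$ on $Y$, fix a most likely label $c(p)$ and put $\mathrm{err}(p)=1-p(c(p))$. Let $\bar p$ be the law of $X-c(p)$ for $X\sim p$.

**Bounding the total error.** By a union bound, $\mathrm{err}(p)$ is at most the sum of the errors of the $d$ marginals of $p$. If $\sum_i\mathrm{err}(p_i)>M$, then some coordinate has total error above $M/d$. Anti-concentration gives $W\le C\sqrt{d/M}$ in that case. Fix an integer $M$ for which this is below $T_0$. Set

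$$M'=M+1,\qquad \gamma=\frac{\delta}{2(3M'+19^d)}.$$

Let $R$ be the least integer with $M'^R/R!\le\gamma^2$, so that $R=O(L/\log L)$. Put $H=\{-9R,\dots,9R\}^d$ and $\beta=\gamma^2/|H|$. Call $p$ *light* if $\mathrm{err}(p)\le\gamma$, and *heavy* otherwise.

**States.** The state of a partial selection has four parts:

* the sum $a=\sum_i c(p_i)$ of the most likely labels;
* the counter $b=\sum_i\lfloor n\,\mathrm{err}(p_i)\rfloor$;
* for each nonzero $y\in\{-9,\dots,9\}^d$, the number $\ell_y=\sum_{i\text{ light}}\lfloor n\,\bar p_i(y)/\gamma\rfloor$;
* a function $\pi:H\to\beta\mathbb Z_{\ge0}$.

The function $\pi$ starts as the point mass at $0$, rounded down to a multiple of $\beta$ (we take $1/\beta$ to be an integer, as it is for $\delta=2^{-L}$, so nothing is lost). Light vertices leave $\pi$ unchanged. A heavy vertex $p_i$ replaces it by the convolution $\pi*\bar p_i$, restricted to $H$ and rounded down to multiples of $\beta$.

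The next state depends only on the current state and the next vertex. We compute the reachable states for $i=1,\dots,n$, keeping one partial selection as a witness for each. We discard every state with $b>Mn$. A discarded selection has total error above $M$, and hence $W<T_0$. A surviving selection has total error at most $M'$.

Since $\ell_y\le n^2$, the number of states is at most

$$\mathrm{poly}(n)\,(1+1/\beta)^{|H|}=\mathrm{poly}(n)\,2^{O(L\,(L/\log L)^d)}.$$

**Accuracy.** Consider a surviving selection. By induction, $\pi$ is pointwise at most the law of the sum of its centered heavy labels.

The probability that at least $R$ labels differ from their most likely value is at most $M'^R/R!\le\gamma^2$. Each restriction to $H$ therefore loses mass at most $\gamma^2$, and so does each rounding. There are at most $M'/\gamma$ heavy vertices, so the final $\pi$ is within $2M'\gamma$ of the true law in $\ell_1$.

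A centered light label is a sum of $\mathrm{Bernoulli}(\mathrm{err}(p_i))$ many copies of a nonzero random vector. Replace each such count by a Poisson count with the same mean. This costs at most $\sum_{i\text{ light}}\mathrm{err}(p_i)^2\le M'\gamma$ in total variation.

The light sum becomes $\sum_y y\,Z_y$, where the $Z_y$ are independent Poisson variables with means $\sum_{i\text{ light}}\bar p_i(y)$. Each mean is within $\gamma$ of $\gamma\ell_y/n$. Replacing the means by these values costs at most $19^d\gamma$.

Thus $W$ is within $(3M'+19^d)\gamma=\delta/2$ of a number determined by the final state. Two selections with the same final state have values within $\delta$ of each other.

**Output.** Evaluate $W$ exactly on all final witnesses. For the maximum, return the largest of these values and $T_0$. For the minimum, return $T_0$ if any state was discarded. Otherwise, return the larger of $T_0$ and the least witness value. Both answers have error at most $\delta$.

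To solve the gap problems, take $T_0=T/2$, run the algorithm with error below $\min(\delta,T/2)$, and compare its answer with $T$. ∎

## 4 Consequences for MNIST Addition

The two theorems determine the accuracy that a scalable verifier can guarantee. Put

$$\Lambda_d(n)=\big(\log n\,(\log\log n)^d\big)^{1/(d+1)}.$$

For the benchmark, this is $\Lambda_1(n)=\sqrt{\log n\,\log\log n}$.

**Corollary 4.** Fix $d\ge1$ and a rational $T\in(0,1)$. For every constant $c>0$, Gap-Min and Gap-Max with $L\le c\,\Lambda_d(n)$ can be solved in polynomial time. Under ETH, neither can be solved in polynomial time for all $L\le c(n)\Lambda_d(n)$, for any function $c(n)\to\infty$.

*Proof.* If $L\le c\,\Lambda_d(n)$, then $L^{d+1}/\log^dL=O(\log n)$, and Theorem 3 applies.

For the second claim, fix $\eta>0$. Pad the instance in (1) to $n=2^{\lceil\eta m\rceil}$ images by adding images whose label is $0$ with certainty. For large $m$, we have $L\le c(n)\Lambda_d(n)$. A polynomial-time algorithm would then solve 3-SAT in time $2^{O(\eta m)}$ for every $\eta>0$, contradicting ETH. ∎

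**Comparison with IBP.** On the circuit of Section 2.2, IBP can fail at a constant margin. Take two images and $s=2$.

* The first has $p_1(0)=0.7$, with $p_1(1),p_1(2)\in[0,0.3]$.
* The second has $p_2(2)=0.7$ and $p_2(1)=p_2(0)=0.15$.

All other probabilities are zero. Every feasible choice gives $W=0.49+0.15\cdot0.3=0.535$, so the instance is robust at $T=1/2$. IBP returns the lower bound $0.49$. The guarantee of IBP can thus be improved substantially, and Corollary 4 says where the improvement ends.

**Scope.** These are worst-case asymptotic results about the symbolic stage, given intervals for the NN outputs. The hard instances have very narrow intervals and small margins, and we do not claim that trained networks produce them. The algorithm has large constants, and we have not implemented it.

## 5 Related Work

Optimizing a probability over sets of local distributions is the subject of credal networks. Inference in them is $\mathrm{NP}^{\mathrm{PP}}$-complete in general (de Campos and Cozman, 2005), and remains NP-hard on very simple graphs (Mauá et al., 2014). Yang et al. (2022) study the hardness of certifying reasoning components, and Wijk et al. (2022) compute sound credal bounds on compiled circuits.

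The reductions in this literature design the network or the formula, whereas our query is prescribed. Mauá et al. (2012) give a fully polynomial approximation scheme when both the treewidth and the domain sizes are bounded. It does not cover addition, whose running sum takes $\Theta(n)$ values. Theorem 2 shows that, under ETH, it cannot be extended to do so.

Sums of independent bounded integers have been studied through covers. Diakonikolas et al. (2016) show that, for a fixed number of labels, the smallest $2^{-L}$-cover has size $n\,2^{\Theta(L^2)}$ once $n=\Omega(L)$. Their lower bound restricts algorithms that enumerate a cover, while Theorem 2 applies to all deterministic algorithms. Our Lemma 8 is in the spirit of their argument that many parameters of such a sum vary independently. The split into light and heavy variables in Theorem 3, with Poisson approximation and dynamic programming, follows ideas of Li and Yuan (2013) and De (2018). The fixed threshold is what lets us go below the exponent $L^2$.

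The closest computational lower bound that we know of concerns equilibria. Assuming ETH for PPAD, Liu (2026) rules out a fully polynomial scheme for three-strategy anonymous games, by encoding an instance with $m$ variables at an accuracy of $\Theta(\sqrt m\log m)$ bits. See also arXiv:2612.41106 on the same problem. A game provides payoff functions in which to encode constraints. Our problem has one prescribed objective and no side constraints linking the images. For $d=1$ we use $\Theta(\sqrt{m\log m})$ bits, which Theorem 3 shows to be optimal under ETH.

Writing equations as digits of large integers, as in Appendix A, is the classical device for Subset Sum. The routing used there is due to Beneš (1965).

## 6 Conclusion

We determined, under ETH, the cost of propagating probability intervals through digit addition at a fixed threshold. Exact propagation takes time exponential in the number of images. A margin of $2^{-L}$ costs $2^{\Theta(L^2/\log L)}$, and each further simultaneous sum multiplies the exponent by $L/\log L$. We leave open the optimal exponent for thresholds that tend to zero, and for addition with only two or three labels.

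## Appendix A. Packing a Formula into Few Equations

Write $[K]=\{1,\dots,K\}$. Two points of $[K]^d$ are *adjacent* if they differ in exactly one coordinate. Let $\mathbf 1_U\in\mathbb Z^{[K]^d}$ be the unit vector of the point $U$.

**Lemma 5.** Let $\psi$ be a 3-CNF with $m\ge2$ clauses, and put $K=\lceil(m/\log m)^{1/(d+1)}\rceil$. In polynomial time one can construct $r=O(m)$ vectors $b_1,\dots,b_r$ such that:

1. each has the form $w\mathbf 1_U$, or $w(\mathbf 1_U-\mathbf 1_V)$ with $U,V$ adjacent, where $w$ is a nonzero integer and $|w|\le2^{O(K\log m)}$;
2. $\psi$ is satisfiable if and only if $\sum_i\sigma_ib_i=0$ for some $\sigma\in\{\pm1\}^r$.

*Proof.* All variables below take values in $\{\pm1\}$.

**Equations.** For each clause, introduce six fresh variables and the *clause equation*

$$\pm\xi_1\pm\xi_2\pm\xi_3+\xi_4+\xi_5+\xi_6=0.$$

Here $\xi_1,\xi_2,\xi_3$ are copies of the variables of the clause, and the signs are those of its literals. Join the copies of each variable of $\psi$ by a chain of equalities. Join all the variables $\xi_4$ by one more chain.

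Solutions are closed under negation, so we may assume $\xi_4=-1$. Then $\xi_5,\xi_6$ can complete the clause equation exactly when some literal has value $+1$. The system is therefore solvable if and only if $\psi$ is satisfiable.

Put $Q=\lceil m/K^d\rceil=O(K\log m)$. Place each clause equation, with its six variables, at a point of $[K]^d$, using at most $Q$ clauses per point. An equality between variables at the same point is placed there. The remaining equalities form a multigraph on $[K]^d$ of degree at most $8Q$. Split it greedily into at most $16Q$ matchings.

**Routing.** Every permutation of $[K]^d$ is a composition of $2d-1$ permutations that each alter only one coordinate. This is trivial for $d=1$. For $d>1$, form the $K$-regular bipartite multigraph that joins the last $d-1$ coordinates of each point to those of its image. Color its edges properly with $K$ colors, by König's theorem. Change the first coordinate of each point to its color, recurse within each color, and finally correct the first coordinate.

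Apply this to each matching, viewed as an involution. Every remaining equality $\xi=\xi'$ receives a walk $U_0,\dots,U_k$ between the points of its two variables. Consecutive points are adjacent, $k\le2d-1$, and each point is visited $O(Q)$ times in total.

Put $\zeta_0=\xi$ and $\zeta_k=\xi'$. Introduce a new variable $\zeta_j$ at $U_j$ for $0<j<k$, and a *link* variable $\upsilon_j$ for $1\le j\le k$. Replace the equality by the equations

$$\upsilon_j-\zeta_{j-1}=0\ \text{ at }U_{j-1},\qquad \zeta_j-\upsilon_j=0\ \text{ at }U_j\qquad(1\le j\le k).$$

There are now $O(m)$ variables, and each point carries $O(Q)$ equations. A link occurs in exactly two equations, at adjacent points and with opposite signs. Every other variable occurs at a single point. No equation contains two links.

**Merging.** Assign to each equation a nonnegative integer level. Equations at the same point must have different levels, and the two equations of a link must have the same level. A greedy assignment uses $O(Q)$ levels.

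Multiply each equation by $8^{\text{level}}$, and add up the equations at each point. Each original left-hand side has absolute value at most $6$. Considering the lowest level with a nonzero value shows that a merged equation holds only if all its constituents do.

Let the $b_i$ be the columns of the merged system. They have the stated form, and they are nonzero because the levels at each point are distinct. ∎

## Appendix B. Hardness of Gap-Min and Gap-Max

Let $\chi=+1$ for Gap-Min and $\chi=-1$ for Gap-Max.

**Proposition 6.** Fix $d\ge1$, a rational $T\in(0,1)$ and $\chi$. A 3-CNF $\psi$ with $m\ge 2$ clauses can be mapped in polynomial time to an instance satisfying (1) such that:

* if $\psi$ is satisfiable, some feasible choice has $\chi(W-T)\le-\delta$;
* otherwise, every feasible choice has $\chi(W-T)\ge\delta$.

The rest of this appendix is the proof. Take $K$, $r$ and $b_1,\dots,b_r$ from Lemma 5. Let $w_*$ be the largest absolute value of an entry of any $b_i$. Set

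$$\rho=\frac{\min(T,1-T)}{100},\qquad \alpha=\frac{\rho}{drK}.$$

### B.1 Generating Functions

Represent a distribution on $Y$ by a Laurent polynomial in $z_1,\dots,z_d$, in which the label $y$ corresponds to $\prod_k z_k^{y_k-5}$. The admissible exponents are $-5,\dots,4$. We use the target $s=(5n,\dots,5n)$. Then $W$ is the constant term of the product of the $n$ polynomials.

Write $\langle F\rangle$ for the constant term of $F$. It equals the mean $\mathbb E[F]$ over the torus $z_k=\sqrt\rho\,e^{\mathrm i\theta_k/2}$, with the $\theta_k$ independent and uniform in $[0,4\pi)$. Put

$$x_k=z_k^2+\rho^2z_k^{-2}.$$

On the torus, $x_k=2\rho\cos\theta_k$ is real.

Abbreviate $z=z_1$. For a real Laurent polynomial $F(z)$, let $F_{\rm ev}$ consist of its terms of even degree. For every continuous real function $g$ of $x=(x_1,\dots,x_d)$,

$$\mathbb E[F\,g]=\mathbb E[\operatorname{Re}(F_{\rm ev})\,g]. \tag{2}$$

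This holds because the symmetries $z\mapsto-z$ and $z\mapsto\bar z$ of the torus leave $x$ unchanged.

### B.2 The Auxiliary Image

Define $\Gamma^\circ$ and $h$ as follows.

| | $\Gamma^\circ$ | $h$ |
|---|---|---|
| $\chi=+1$ | $1+2\rho z^{-1}+2\rho z^{-2}+\rho^2z^{-3}$ | $z-z^2$ |
| $\chi=-1$ | $1+\rho^2z^{-5}$ | $z^3-z^2$ |

Put $\Gamma=\Gamma^\circ/\Gamma^\circ(1)$ and $f=z^2-\rho^2z^{-2}-(1-\rho^2)$. Then $\Gamma$ is a distribution with mass at least $1-5\rho$ on the exponent $0$. Moreover, $\Gamma^\circ(1)\le2$ and $h(1)=f(1)=0$.

**Lemma 7.** On the torus,

$$\operatorname{Re}(\Gamma h)_{\rm ev}=0,\qquad \chi\operatorname{Re}(\Gamma h^2)_{\rm ev}\ge\rho^2/4,\qquad \operatorname{Re}(\Gamma hf)_{\rm ev}\ge2\rho^2\sin^2\theta_1 .$$

*Proof.* For $\chi=+1$, multiplication gives

$$\Gamma^\circ h=-z^2+\rho^2z^{-2}+(1-2\rho)z+(2\rho-\rho^2)z^{-1},$$
$$(\Gamma^\circ h^2)_{\rm ev}=z^4+(1-2\rho)z^2+2\rho-2\rho^2 .$$

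Since $|z^2|=\rho$, the last expression has real part at least $\rho-\rho^2\ge\rho^2/2$.

For $\chi=-1$, multiplication gives

$$\Gamma^\circ h=-z^2+\rho^2z^{-2}+z^3-\rho^2z^{-3},\qquad(\Gamma^\circ h^2)_{\rm ev}=z^6+z^4-2\rho^2 .$$

The last expression has real part at most $\rho^3-\rho^2\le-\rho^2/2$.

In both cases, $(\Gamma^\circ h)_{\rm ev}=-2\mathrm i\rho\sin\theta_1$. The polynomial $f$ is even and equals $2\mathrm i\rho\sin\theta_1-(1-\rho^2)$. Hence $\operatorname{Re}(\Gamma^\circ hf)_{\rm ev}=4\rho^2\sin^2\theta_1$. Dividing by $\Gamma^\circ(1)$ finishes the proof. ∎

### B.3 Representing the Equations

For $j\in[K]$ and $U\in[K]^d$, put

$$a_j=j\alpha,\qquad e_j(x)=\frac{a_j}{1+a_jx},\qquad e_U=\prod_{k=1}^d e_{U_k}(x_k).$$

**Lemma 8.** Let $\mu=K^{-1}\big(\rho\alpha/(2K)\big)^{2K}$. Every real vector $v$ indexed by $[K]^d$ satisfies

$$\mathbb E\Big[\big(\textstyle\sum_Uv_Ue_U\big)^2\Big]\ge\mu^d\,\|v\|_2^2 .$$

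*Proof.* The Gram matrix of the $e_U$ is the $d$-th tensor power of the Gram matrix of the $e_j$. It is therefore enough to treat $d=1$.

Write $\sum_jv_je_j=S(x)/\prod_j(1+a_jx)$, where $\deg S<K$. On the torus, the denominator lies in $(0,2^K]$. Choose $j$ with $|v_j|$ largest. Then

$$|S(-1/a_j)|=|v_j|\,a_j\prod_{l\ne j}|1-l/j|\ge|v_j|\,\alpha\,K^{-(K-1)}.$$

Expand $S(\rho(\zeta+\zeta^{-1}))=\sum_{|k|<K}c_k\zeta^k$. By Parseval's identity, $\mathbb E[S^2]\ge\max_kc_k^2$.

The equation $\rho(\zeta+\zeta^{-1})=-1/a_j$ has a real root with $1\le|\zeta|\le1/(\rho\alpha)$. Evaluating at this root gives

$$|S(-1/a_j)|\le2K(\rho\alpha)^{-(K-1)}\max_k|c_k|.$$

Hence $\max_k|c_k|\ge|v_j|(\rho\alpha/K)^K$. The claim follows from the bound on the denominator and $v_j^2\ge\|v\|_2^2/K$. ∎

Put $g_i=\sum_Ub_i(U)e_U$. Since

$$e_u(x)-e_v(x)=\frac{a_u-a_v}{(1+a_ux)(1+a_vx)},$$

each $g_i$ is a nonzero constant divided by a product of $d$ or $d+1$ factors $1+a_jx_k$. Each coordinate $k$ contributes one or two factors.

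Let $Z_i$ be the value of this product at $z_1=\dots=z_d=1$, and let $p_i$ be the product divided by $Z_i$. Its coefficients are nonnegative and its exponents lie in $\{0,\pm2,\pm4\}^d$, so it is an admissible distribution. Replacing $b_i$ by $-b_i$ where necessary, which preserves Lemma 5, we have

$$g_i=\omega_i/p_i,\qquad0<\omega_i\le w_* .$$

From $a_j\le\rho/(dr)$ we get $\ln Z_i\le4\rho/r$. This has three consequences:

* the constant term of $p_i$ is at least $1-4\rho/r$;
* the coefficients of $1$, $z^2$ and $z^{-2}$ in $p_i$ are at least $\rho^2\alpha/2$;
* on the torus, $1-5\rho/r\le p_i\le1$.

### B.4 Matching the Threshold

For $\lambda\in[0,1]$, define the distribution $q_\lambda=1-\lambda+\lambda x_1/(1+\rho^2)$. Put

$$V(\lambda)=\Big\langle\Gamma\,q_\lambda\prod_ip_i^2\Big\rangle .$$

With probability at least $1-13\rho$, all factors other than $q_\lambda$ take the exponent $0$. Hence $|V(\lambda)-(1-\lambda)|\le13\rho$.

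The function $V$ is affine, and its slope $V'$ is therefore at most $-1/2$. There is a rational $\lambda_0$ with $V(\lambda_0)=T$, and it satisfies $|1-\lambda_0-T|\le13\rho$. In particular, $\lambda_0\in[\rho,1-\rho]$, and $q_{\lambda_0}\ge T-15\rho\ge\rho$ on the torus.

Let $G=q_{\lambda_0}\prod_ip_i^2$. On the torus, $G$ is a real function of $x$, and $G\ge\rho(1-10\rho)\ge\rho/2$.

For real functions $g,g'$ of $x$, define the symmetric bilinear form $B(g,g')=\chi\,\mathbb E[\Gamma h^2G\,gg']$. By (2) and Lemma 7,

$$B(g,g)\ge(\rho^3/8)\,\mathbb E[g^2].$$

For $\sigma\in\{\pm1\}^r$, put $g_\sigma=\sum_i\sigma_ig_i$, and let $\Delta=\rho^3\mu^d/8$. The vector $\sum_i\sigma_ib_i$ is integral, so Lemma 8 gives

$$B(g_\sigma,g_\sigma)=0\ \text{ if }\sum_i\sigma_ib_i=0,\qquad B(g_\sigma,g_\sigma)\ge\Delta\ \text{ otherwise}. \tag{3}$$

### B.5 The Instance

Define

$$B_{ij}=B(g_i,g_j),\qquad D_i=\omega_i\langle\Gamma hf\,G/p_i^2\rangle,\qquad H_i=\langle\Gamma f^2\,G/p_i^2\rangle .$$

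Since $G$ contains every $p_i$ twice, these are constant terms of explicit Laurent polynomials. They are rational and computable in polynomial time.

The $\ell_1$ norm of the coefficients is submultiplicative. It equals $1$ for a distribution, and $2$ for $h$ and $f$. Hence $|B_{ij}|\le4\omega_i\omega_j$ and $|H_i|\le4$. By (2), Lemma 7 and $G/p_i^2\ge\rho/2$, we also have $D_i\ge\omega_i\rho^3/2$.

Set

$$\kappa_i=-\frac{\chi}{2D_i}\sum_{j\ne i}B_{ij},\qquad \nu=\frac1{V'}\Big[\frac\chi8\Big(\sum_{i,j}B_{ij}-\frac\Delta2\Big)+\sum_i\kappa_i^2H_i\Big],$$

$$A=\frac{4rw_*}{\rho^3},\qquad\tau=\frac{\Delta}{32\,(24rA)^3}.$$

The preceding bounds give $\omega_i\le A$, $|\kappa_i|\le A$ and $|\nu|\le10rA^2$.

The instance has $n=2r+2$ images:

* two fixed images, $\Gamma$ and $q_{\lambda_0+\tau^2\nu}$;
* for each $i$, a *free* image $p_i+\tau(t_i\omega_ih-\kappa_if)$, where $t_i$ ranges over $[0,1]$;
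* for each $i$, a fixed *twin* image $p_i+\tau\kappa_if$.

All of these are distributions. The perturbations have coefficient sum zero. They can decrease only the coefficients of $1$, $z^2$ and $z^{-2}$, and by at most $2A\tau\le\rho^2\alpha/2$. Also $\tau^2|\nu|\le\rho$, so $\lambda_0+\tau^2\nu\in[0,1]$.

As $t_i$ varies, mass moves between two labels and all other probabilities stay fixed. Give each of these two labels the interval between its values at $t_i=0$ and $t_i=1$. Give every other label a one-point interval. The resulting polytope is exactly the segment traced by the free image. The selections thus correspond to the vectors $t\in\{0,1\}^r$.

### B.6 Correctness

The product of the $i$-th free image and its twin is

$$p_i^2\Big(1+\tau\,t_ihg_i+\tau^2\big(t_i\kappa_i\,hf\,g_i/p_i-\kappa_i^2f^2/p_i^2\big)\Big).$$

Expand $W$ as a polynomial in $\tau$. The constant coefficient is $V(\lambda_0)=T$. The linear coefficient is $\sum_it_i\langle\Gamma h\,Gg_i\rangle$, which vanishes by (2) and Lemma 7. The quadratic coefficient is

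$$\chi\sum_{i<j}t_it_jB_{ij}+\sum_it_i\kappa_iD_i-\sum_i\kappa_i^2H_i+\nu V'. \tag{4}$$

For $t\in\{0,1\}^r$ and $\sigma_i=2t_i-1$, we have

$$B(g_\sigma,g_\sigma)=\sum_{i,j}B_{ij}+8\sum_{i<j}t_it_jB_{ij}-4\sum_it_i\sum_{j\ne i}B_{ij}.$$

By the choice of $\kappa_i$ and $\nu$, expression (4) therefore equals $\frac\chi8\big(B(g_\sigma,g_\sigma)-\Delta/2\big)$.

It remains to bound the higher terms. By submultiplicativity, the coefficients of $W$ in $\tau$ are bounded in absolute value by those of $(1+20rA^2\tau^2)(1+4A\tau)^{2r}$, and hence by those of $e^{24rA\tau}$. As $24rA\tau\le1$, the terms of degree at least three contribute at most $(24rA\tau)^3=\tau^2\Delta/32$. Every selection thus satisfies

$$\Big|\chi(W-T)-\frac{\tau^2}8\Big(B(g_\sigma,g_\sigma)-\frac\Delta2\Big)\Big|\le\frac{\tau^2\Delta}{32}. \tag{5}$$

Both $\log(1/\Delta)$ and $\log A$ are $O(K\log m)$. We can therefore choose $L=\Theta(K\log m)$ with $\delta=2^{-L}\le\tau^2\Delta/32$. This gives (1).

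**($\Longrightarrow$)** If $\psi$ is satisfiable, Lemma 5 gives a $\sigma$ with $\sum_i\sigma_ib_i=0$. By (3) and (5), the corresponding selection has

$$\chi(W-T)\le-\frac{\tau^2\Delta}{16}+\frac{\tau^2\Delta}{32}\le-\delta .$$

**($\Longleftarrow$)** If $\psi$ is unsatisfiable, then $B(g_\sigma,g_\sigma)\ge\Delta$ for every $\sigma$. By (5), every selection has

$$\chi(W-T)\ge\frac{\tau^2\Delta}{16}-\frac{\tau^2\Delta}{32}\ge\delta .$$

Since $W$ is linear in each image's distribution, the same inequality holds for every feasible choice. ∎
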